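# Adaptive Control Beyond Open-Loop Stability: Square-Root Regret for Stabilizable Bilinear Systems with Stable Kalman Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of an unknown partially observed bilinear system along a single trajectory, with Gaussian noise and a quadratic cost on inputs and outputs. The system depends affinely on $p$ unknown parameters in a known compact set, and the inputs that multiply the state are bounded. We assume, uniformly over this set, that the system is stabilizable and that its Kalman filter is exponentially stable along every input sequence. We construct a controller that, with high probability, keeps the state of size $O(\sqrt{\log T})$ and has regret $O(\sqrt T(\log T)^{p/2+2})$ against the optimal average cost over all history-dependent policies. The system may be unstable. No stabilizing controller, persistence of excitation or identifiability is required. We also give, for every $p\ge4$, a $p$-parameter class of stable systems on which every controller has worst-case regret $\Omega(\sqrt T(\log T)^{(p-3)/2})$. The worst-case exponent of $\log T$ is therefore $p/2$, up to a universal additive constant. The multiplicative constants depend on the class, and the controller is not computationally efficient.

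## 1 Introduction

For linear dynamical systems, the cost of learning while controlling is well understood. With full state observation, the regret over $T$ steps is of order $\sqrt T$ up to logarithmic factors [2, 23]. This rate survives when the system is unstable and no stabilizing controller is given [13]. It is also attainable from partial observations of a stable, controllable and observable system [12]. These results rely on explicit formulas for the optimal controller and, under partial observation, on the separation principle.

Neither tool is available for bilinear systems. The tutorial of Sattar, Jedra, Strässer, Allgöwer, Fazel and Dean [21] surveys their identification and control, and leaves regret guarantees as an open question. It identifies three obstacles. Closed-loop inputs may fail to excite the system. The system may be unstable. Finally, the controller must handle noise, partial observation and model error together.

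We answer this question for Gaussian noise, quadratic input-output costs and bounded multiplicative inputs, assuming stabilizability and a stable Kalman filter. Both the dynamics and the observations may be bilinear. The benchmark is the optimal policy for the known system, including any use that it makes of inputs to gather information. We show that the worst-case regret over classes with $p$ unknown parameters is
$$\sqrt T\,(\log T)^{p/2+O(1)},$$
where the $O(1)$ term lies between $-3/2$ and $2$. The square-root law thus extends to unstable bilinear systems, but each unknown parameter can multiply the regret by $\sqrt{\log T}$.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. As in [21], $u\circ M:=M_0+\sum_k(u)_kM_k$. The letter $c$ denotes positive constants that depend only on the class of Definition 2.1 and may change between occurrences. We write $a\lesssim b$ for $a\le cb$, and $a\asymp b$ when also $b\lesssim a$. Throughout, $T$ is larger than such a constant and $L:=\log T$.

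### 1.2 Setting

We consider the system
$$
x_{t+1}=(u_t\circ A)x_t+Bu_t+w_t,\qquad y_t=(u_t\circ C)x_t+Du_t+v_t, \tag{1.1}
$$
with $x_t\in\mathbb R^{d_x}$, $y_t\in\mathbb R^{d_y}$, $u_t\in\mathcal U\subseteq\mathbb R^{d_u}$ and $x_0=0$. The noises $w_t\sim N(0,\Sigma_w)$ and $v_t\sim N(0,\Sigma_v)$ are all independent. A policy chooses $u_t$, possibly at random, from the history $h_t=(u_0,y_0,\dots,u_{t-1},y_{t-1})$. It then pays $\ell_t=\ell(y_t,u_t)$, where
$$\ell(y,u)=(y-y_{\rm ref})^\top Q(y-y_{\rm ref})+u^\top Ru,\qquad Q,R\succ0 .$$
We place the cost on outputs because input-output data do not determine coordinates for the hidden state.

Under any policy, $x_t$ given $h_t$ has law $N(\hat x_t,\Sigma_t)$, and $y_t$ given $(h_t,u_t)$ has law $N(\mu_t,S_t)$. With $\mathsf A_t=u_t\circ A$ and $\mathsf C_t=u_t\circ C$, the Kalman filter starts from $\hat x_0=0$, $\Sigma_0=0$ and computes
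$$
\begin{aligned}
&\mu_t=\mathsf C_t\hat x_t+Du_t, && S_t=\mathsf C_t\Sigma_t\mathsf C_t^\top+\Sigma_v,\\
&K_t=\mathsf A_t\Sigma_t\mathsf C_t^\top S_t^{-1}, && F_t=\mathsf A_t-K_t\mathsf C_t,\\
&\hat x_{t+1}=\mathsf A_t\hat x_t+Bu_t+K_t(y_t-\mu_t),\quad && \Sigma_{t+1}=F_t\Sigma_t\mathsf A_t^\top+\Sigma_w .
\end{aligned}\tag{1.2}
$$

## 2 The Task of Learning to Control Bilinear Systems

### 2.1 Problem Formulation

**Definition 2.1 (Class).** A *$p$-parameter class* consists of a compact set $\Theta\subset\mathbb R^p$, a nonempty closed set $\mathcal U$, a cost $\ell$, and an affine map
$$\theta\mapsto(A_0,\dots,A_{d_u},B,C_0,\dots,C_{d_u},D,\Sigma_w,\Sigma_v)$$
with $\Sigma_w\succeq0$ and $\Sigma_v\succ0$ on $\Theta$. Inputs that multiply the state must be bounded: for each $k\ge 1$, either $(u)_k$ is bounded on $\mathcal U$, or $A_k$ and $C_k$ vanish identically.

The learner knows the class but not the true parameter $\theta^\star\in\Theta$. Its regret is
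$$
\mathrm{Reg}_T:=\sum_{t<T}\ell_t-T\lambda(\theta^\star),\qquad \lambda(\theta):=\inf_{\text{policies}}\ \limsup_{n\to\infty}\frac1n\,\mathbb E_\theta\sum_{t<n}\ell_t .
$$
We make two assumptions, with constants $\kappa\ge1$ and $\rho\in(0,1)$.

**Assumption 2.1 (Stabilizability).** For every $\theta\in\Theta$ and $x\in\mathbb R^{d_x}$, there is an input sequence in $\mathcal U$ whose noise-free trajectory from $x$ satisfies $\|x_t\|+\|u_t\|\le\kappa(1+\rho^t\|x\|)$ for all $t$.

**Assumption 2.2 (Filter stability).** For every $\theta\in\Theta$ and every input sequence in $\mathcal U$, we have $\|\Sigma_t\|\le\kappa$ and $\|F_{t-1}\cdots F_s\|\le\kappa\rho^{t-s}$ for all $s\le t$.

**Proposition 2.1 (Sufficient conditions).** The following hold for suitable $\kappa,\rho$.

(a) If the products $\mathsf A_{t-1}\cdots\mathsf A_s$ decay exponentially, uniformly over $\Theta$ and the inputs, then both assumptions hold.

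(b) If $\Sigma_w\succ0$ on $\Theta$ and $\Sigma_t$ is bounded uniformly over $\Theta$ and the inputs, then Assumption 2.2 holds.

The proof is in Appendix A.1. Case (a) is the uniform stability used for identification in [20, 21]. It allows inputs for which $u\circ C=0$. Case (b) allows unstable dynamics. When $\Sigma_w\succ0$, it covers noisy state measurements and compact classes of detectable linear systems.

**Example 2.1 (Feedback is essential).** Let $y_t=x_t+v_t$, $B=0$ and $\Sigma_w=\Sigma_v=I_2$. Following [24], let the input choose between rotation by $\pi/4$ and $\mathrm{diag}(1/2,2)$. Every product of these matrices has determinant one, so $\mathbb E\|x_t\|^2\ge t$ under every open-loop input. However, at most three rotations bring any vector within $\pi/8$ of the first axis. There the second matrix multiplies its norm by less than $0.9$. Both assumptions therefore hold for this pair and all nearby pairs.

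**Remark 2.1.** Assumption 2.2 cannot be dropped, even if the state is always measured. Take $\Sigma_w=0$, $y_t=x_t+v_t\in\mathbb R$, $y_{\rm ref}=Q=1$ and $R=I$. Let three one-hot inputs send $x$ to $0$, $x$ and $x+\theta$, where $\theta\in[0,1]$. For $\theta=1/(2T)$, the state can eventually be held at $1$, but it cannot exceed $1/2$ before time $T$. Every controller has expected regret at least $T/4$.

### 2.2 Main Results

**Theorem 2.1 (Upper bound).** Consider a $p$-parameter class satisfying Assumptions 2.1 and 2.2. For all sufficiently large $T$ and every $\theta^\star\in\Theta$, Algorithm 1 satisfies, with probability at least $1-1/T$,
$$
\max_{t<T}\big(\|x_t\|^2+\|u_t\|^2+\|y_t\|^2\big)\lesssim\log T,\qquad \mathrm{Reg}_T\lesssim\sqrt T\,(\log T)^{p/2+2}.
$$

**Corollary 2.1 (Unknown horizon).** Under the same assumptions, there is one controller such that, for every $\theta^\star\in\Theta$, almost surely, $\mathrm{Reg}_T\lesssim\sqrt T(\log T)^{p/2+2}$ for all sufficiently large $T$.

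**Theorem 2.2 (Lower bound).** Let $d_x,d_u\ge7$ and $4\le p\le(d_u-6)(d_x-6)^2+2$. There is a $p$-parameter class with one-hot inputs, two linear outputs and $\|u\circ A\|\le1/2$ for which the following holds. For all sufficiently large $T$ and every controller, some $\theta^\star\in\Theta$ satisfies
$$
\mathbb P\Big(\mathrm{Reg}_T\ge c\sqrt T\,(\log T)^{(p-3)/2}\Big)\ge\frac14 .
$$

By Proposition 2.1(a), this class satisfies both assumptions. The two theorems also determine the leading exponent when all matrix entries are unknown.

**Corollary 2.2 (Unstructured systems).** Let $d_x,d_u\ge8$ and $d_y=2$, with one-hot inputs and cost $\|y-(1,0)\|^2+\|u\|^2$. Consider all systems whose matrices have entries in $[-1,1]$ and satisfy $\|u\circ A\|\le1/2$, $\Sigma_w\succeq0$ and $\Sigma_v\succeq I/2$. For large $T$, the best regret that can be guaranteed with probability greater than $3/4$ lies between two bounds of the form
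$$
c\sqrt T\,(\log T)^{\left(\frac12+O(1/d_u+1/d_x)\right)d_ud_x^2}.
$$

The proofs are in Appendices C and D.

### 2.3 Overview

Section 3 shows that the Kalman predictor is nearly linear in $O(L^p)$ features of the parameter. This limits how often a plausible model can be refuted, whatever inputs are used. Section 4 shows that the optimal policy of a model is stable with respect to that model's prediction errors. Section 5 combines the two facts: a model keeps the system stable for as long as it remains plausible. Section 6 constructs the hard class.

### 2.4 Notes

The closest regret bounds concern stable linear dynamics with a bilinear reward and an open-loop benchmark. Choi et al. [5] obtain $\tilde O(T^{2/3})$, and Hwang et al. [10] improve this to $\tilde O(\sqrt T)$. For known systems with bilinear observations and a state cost, Maynard-Zhang et al. [15] show that open-loop and certainty-equivalent control can both lose $\Omega(T)$ against the optimal policy. Cao et al. [4] study belief-space planning numerically.

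For finite partially observed decision processes, regret bounds are available under revealing or full-rank observation models [14, 18, 25]. We know of no published regret bound against the optimal feedback policy for (1.1), even in the stable case.

# Part I: Learning

## 3 Prediction without Persistence of Excitation

In Sections 3–5, Assumptions 2.1 and 2.2 are in force. Put $\varrho=(1+\rho)/2$ and define the *energy* of a history by
$$
Z(\emptyset)=0,\qquad Z(h,u,y)=\varrho Z(h)+\|u\|^2+\|y\|^2 .
$$
The learner can compute $Z_t:=Z(h_t)$ without a model.

### 3.1 The Kalman Filter at Complex Parameters

Let $f_\theta(h,u)$ be the vector containing the entries of the predictive mean $\mu_\theta(h,u)$ and covariance $S_\theta(h,u)$. For complex $\theta$, we use (1.2) with ordinary transposes.

**Lemma 3.1 (Holomorphic predictor).** There is $r>0$ such that, for all $\theta\in\Theta$ and all $h,u$, the map $z\mapsto f_z(h,u)$ is holomorphic on a neighborhood of the polydisc $\|z-\theta\|_\infty\le r$. On this polydisc,
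$$\|\hat x_z(h)\|^2\lesssim Z(h),\qquad \|f_z(h,u)\|^2\lesssim1+Z(h)+\|u\|^2 .$$
Consequently, for $\theta,\theta'\in\Theta$,
$$
\|f_\theta(h,u)-f_{\theta'}(h,u)\|^2\lesssim\|\theta-\theta'\|^2\big(1+Z(h)+\|u\|^2\big). \tag{3.1}
$$

**Lemma 3.2 (Forgetting).** Fix $\theta\in\Theta$. Extend two histories $h,h'$ by the same sequence $(u_s,y_s)_{s\ge0}$, and use primes for the filter started from $h'$. Then
$$
\|\mu_t-\mu_t'\|+\|S_t-S_t'\|\lesssim\rho^t\Big(1+\sqrt{Z(h)+Z(h')}+\sum_{s<t}\rho^s\|y_s-\mu_s'\|\Big).
$$

### 3.2 Features of the Parameter

The regression in [21] uses about $(d_u+1)^{\tau-1}$ features of the last $\tau$ inputs. For $\tau\asymp\log T$, this is a power of $T$. Expanding in the parameter gives a much smaller representation.

**Proposition 3.1 (Linearization).** There is a map $\phi:\Theta\to\mathbb R^{d_\phi}$, with $d_\phi\lesssim L^p$ and $\|\phi\|\lesssim1$, that has the following property. Whenever $Z(h)+\|u\|^2\le T$, there is a matrix $X(h,u)$ such that $\|X(h,u)\|_F^2\le d_\phi T^2$ and
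$$\|f_\theta(h,u)-X(h,u)\phi(\theta)\|\le1/T\qquad\text{for all }\theta\in\Theta .$$

These results are proved in Appendix A. The features are used only in the analysis.

### 3.3 Notes

Stability of time-varying Kalman filters is classical [3]. Han and Marcus [9] use complex extensions of stable filters for hidden Markov models. We use Proposition 3.1 in the manner of an eluder-dimension bound [19], through the determinant argument of [1].

# Part II: Control

## 4 Optimal Control of a Known Bilinear System

### 4.1 The Value Function as a Lyapunov Function

Fix $\theta\in\Theta$ and a discount $\gamma\in(0,1)$. The history is a controlled Markov chain whose next observation has law $N(\mu_\theta(h,u),S_\theta(h,u))$. Let $V_\theta(h)$ be its optimal discounted cost from $h$.

We use the following standard result [6]. Suppose the transition kernel is weakly continuous. Suppose also that the expected cost is nonnegative and continuous, with compact sublevel sets when the state is restricted to any compact set. Then the discounted Bellman equation holds, and a measurable stationary policy attains its minimum and is optimal. These conditions hold here because $\mathcal U$ is closed and $R\succ0$. Denote the resulting policy by $\pi_\theta$.

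Fix $\alpha>0$ such that $\ell(y,u)\ge2\alpha(\|y\|^2+\|u\|^2)-c$, and set
$$
W_\theta=\inf_h\big(V_\theta(h)+\alpha Z(h)\big),\qquad H_\theta=V_\theta+\alpha Z-W_\theta\ge0,\qquad g(\theta)=(1-\gamma)W_\theta .
$$

**Proposition 4.1 (Stability of the optimal policy).** There are $\gamma_0,\nu\in(0,1)$ such that the following hold for all $\gamma\in[\gamma_0,1)$ and $\theta\in\Theta$, with constants independent of both.

(a) $g(\theta)\le\lambda(\theta)+c(1-\gamma)$.

(b) $Z(h)+\|\pi_\theta(h)\|^2\lesssim1+H_\theta(h)\lesssim1+Z(h)$ for every $h$.

(c) For every $h$ and every $y\in\mathbb R^{d_y}$, with $u=\pi_\theta(h)$,
$$
H_\theta(h,u,y)\le(1-\nu)H_\theta(h)+c\big(1+\|y-\mu_\theta(h,u)\|^2\big).
$$

The proof is in Appendix B. The difficult part of (b) is the upper bound, uniformly as $\gamma\to1$. Two copies of an unstable system drift apart when driven by the same noise. We instead couple their observations, which makes their filters merge. Part (c) holds for every $y$, so it also applies when the data come from another system.

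### 4.2 Notes

The combination of drift and coupling comes from Markov chain theory [16]. Adding a detectability term to a value function to obtain a Lyapunov function is an idea from model predictive control [8].

## 5 End-to-End Learning and Control

### 5.1 The Controller

Set $\gamma=1-1/T$. The controller uses two finite sets of models.

- The *coarse set* $\{\theta^1,\dots,\theta^J\}\subset\Theta$ is an $\eta$-net of $\Theta$. It does not depend on $T$.
- The *fine set* $\mathcal N$ comes from a partition of $\Theta$ into $O(T^{2p})$ cells of diameter at most $T^{-2}$. From each cell, choose a point where $g$ is within $1/T$ of its infimum over that cell.

Let $t_1$ be the first time that line 2 below is reached. With $P_{\theta,s}$ denoting the predictive density at time $s$, define for $t\ge t_1$
$$
\Lambda_t(\theta)=-\sum_{s=t_1}^{t-1}\log P_{\theta,s}(y_s),\qquad \mathrm{gap}_t(\theta)=\Lambda_t(\theta)-\min_{\theta'\in\mathcal N}\Lambda_t(\theta').
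$$

> **Algorithm 1.** Set $j=1$. Repeat the following, stopping at time $T$.
>
> 1. *Recovery.* While $Z_t>\beta_0L$, play $\pi_{\theta^j}$ for a block of $N$ steps. If a block does not halve the energy, advance $j$ cyclically.
> 2. *Selection.* Choose $\hat\theta$ to minimize $g$ over $\{\theta\in\mathcal N:\mathrm{gap}_t(\theta)\le\beta_1L\}$.
> 3. *Episode.* Play $\pi_{\hat\theta}$ until $\mathrm{gap}_t(\hat\theta)>\beta_2L$.

The constants $\eta,N,\beta_0,\beta_1,\beta_2$ depend only on the class and are fixed in Appendix C. To allow restarts, we analyze the algorithm from an arbitrary history.

**Proposition 5.1.** Start Algorithm 1 from any history, and let $Z_0$ be its energy. With conditional probability at least $1-1/T$, we have for all $t\le T$
$$
\|x_t-\hat x_{\theta^\star}(h_t)\|^2\lesssim L,\qquad Z_t\lesssim L+2^{-t/N}Z_0,\qquad \sum_{s<t}\big(\ell_s-\lambda(\theta^\star)\big)\lesssim\sqrt T L^{p/2+2}+Z_0 .
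$$

### 5.2 Notes

Favoring likely models with low optimal cost goes back to Kumar and Becker [11]; see also [2, 14]. The two thresholds form a hysteresis rule, as in [17]. Searching a finite list of stabilizers is due to Fu and Barmish [7] for linear systems.

The recovery step is needed for our bound. Each refuted model may multiply the energy by a constant, and there may be $O(L^{p+1})$ such models. Recovery prevents these factors from accumulating.

## 6 The Price of an Unknown Parameter

### 6.1 A System that Evaluates Polynomials

We construct a system whose inputs act as instructions. A correct program evaluates a product of polynomials of degree about $\log T$, one for each unknown entry. A second output penalizes every other program.

Put $n=d_x-6$, $m=d_u-6$, $d=p-2$ and $\omega=1/(2(m+n+5))$. The parameters are $\theta_1,\dots,\theta_d\in[-1,1]$ and $\varepsilon,s_\star\in[0,1]$. Place the $\theta_l$ at distinct fixed positions in matrices $M_1,\dots,M_m\in\mathbb R^{n\times n}$, whose other entries are zero.

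The state consists of a register $(a,b,b',z)\in\mathbb R^3\times\mathbb R^n$, a scalar $s$, and a vector $o\in\mathbb R^2$. We take
$$y_t=o_t+v_t,\qquad\Sigma_v=I,\qquad\Sigma_w=0,\qquad\ell(y,u)=\|y-(1,0)\|^2+\|u\|^2 .$$
The inputs are the standard basis vectors of $\mathbb R^{m+6}$. One is called **read**. The others are listed below, and each operation leaves the remaining register entries unchanged.

| Input | Operation |
|---|---|
| **load** | $z\leftarrow be_1$ |
| **shift** | shift $z$ cyclically, sending $e_i$ to $e_{i+1}$ |
| **mul**$_k$, $1\le k\le m$ | $z\leftarrow M_kz$ |
| **plus**, **minus** | $(b,b')\leftarrow(2z_1-b'\pm a,\ b)$ |
| **next** | $(a,b,b')\leftarrow(b,0,0)$ |

Give these inputs codes in $\{1,\dots,m+4\}$, all distinct except that **plus** and **minus** share a code. Each such input performs its operation and then multiplies the register by $\omega$. It also sets $s\leftarrow\omega(s+\text{code})$ and $o\leftarrow0$. The input **read** simultaneously sets
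$$
o\leftarrow\omega\,(a,\ s-s_\star),\qquad(a,b,b',z)\leftarrow(\varepsilon,0,0,0),\qquad s\leftarrow0 .
$$

This system has the form (1.1), with $A_0=0$, and is affine in the $p$ parameters. Each tabulated operation has norm at most $n+2$. Hence $\|u\circ A\|\le1/2$, and the register always has norm at most $\varepsilon$.

Let $U_j$ be the Chebyshev polynomials of the second kind. For $\sigma\in\{\pm1\}^q$, write $\chi_\sigma(x)=\sum_{j=1}^q\sigma_jU_{j-1}(x)$.

**Lemma 6.1 (Programs).** For each $q\ge4$, there are a word of length $\tau\asymp q$, with free signs $\sigma^1,\dots,\sigma^d\in\{\pm1\}^q$, and a value of $s_\star$ with the following properties. Call a **read** *valid* if the inputs since the previous **read**, or since time zero, form this word.

(a) A valid **read** produces $o_2=0$ and $o_1=\varepsilon\omega^{\tau+1}\prod_{l=1}^d\chi_{\sigma^l}(\theta_l)$, except that the first **read** of the trajectory has $o_1=0$.

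(b) An invalid **read** produces $|o_2|\ge\omega^{\tau+2}/2$ and $|o_1|\le\varepsilon$.

(c) If $\vartheta$ is uniform on $[\pi/4,3\pi/4]$, then $\mathbb E\chi_\sigma(\cos\vartheta)^2\le2q$ for every $\sigma$. For every $\vartheta$ in this interval, $\max_\sigma\chi_\sigma(\cos\vartheta)\ge q/4$.

Part (c) explains Theorem 2.2. Knowing one parameter improves the attainable signal by a factor of order $\sqrt q$, and these factors multiply. Stability attenuates the signal by $\omega^\tau$, which still permits $q\asymp\log T$.

### 6.2 Notes

Dimension-dependent powers of $\log T$ also occur for Gaussian-kernel bandits [22]. There the function class is infinite-dimensional and the exponent counts action coordinates. Here the input set is finite and the exponent counts unknown parameters.

# Part III: Discussion & Conclusion

## 7 Conclusion

Under stabilizability and filter stability, an unknown system from a class in Definition 2.1 can be stabilized and controlled with square-root regret, up to logarithmic factors, along one trajectory. The worst-case logarithmic exponent is half the number of unknown parameters, up to a universal additive constant.

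**Open Questions.** Algorithm 1 requires exact planning, and our constants are not explicit. We do not cover unbounded multiplicative inputs, costs on unmeasured states, or unstable modes that some inputs can hide indefinitely. In particular, the general BO-LQG problem of [21] is outside our assumptions. It would also be useful to identify bilinear classes for which the logarithmic exponent does not grow with $p$.

## A Proofs of Filtering Results

### A.1 Proof of Proposition 2.1

Let $\Psi_{t,s}=F_{t-1}\cdots F_s$ and $\Phi_{t,s}=\mathsf A_{t-1}\cdots\mathsf A_s$. Equation (1.2) gives $F_t\Sigma_t\mathsf C_t^\top=K_t\Sigma_v$. Hence $\Sigma_{t+1}=F_t\Sigma_tF_t^\top+K_t\Sigma_vK_t^\top+\Sigma_w$, and
$$
\Sigma_t=\sum_{s<t}\Psi_{t,s+1}\big(\Sigma_w+K_s\Sigma_vK_s^\top\big)\Psi_{t,s+1}^\top. \tag{A.1}
$$
We claim that $\sum_{s=0}^t\|\Psi_{t,s}\|^2\lesssim1$. In case (b), this follows by taking traces in (A.1), since $F_0$ is bounded.

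In case (a), $\Sigma_t$ is at most the open-loop state covariance, which is bounded. Thus (A.1) gives $\sum_{s<t}\|\Psi_{t,s+1}K_s\|^2\lesssim1$. The claim follows from Young's convolution inequality and the telescoping identity
$$
\Psi_{t,s}=\Phi_{t,s}-\sum_{j=s}^{t-1}\Psi_{t,j+1}K_j\mathsf C_j\Phi_{j,s}.
$$

The claim implies
$$(t-s+1)\|\Psi_{t,s}\|^2\le\sum_{j=s}^t\|\Psi_{t,j}\|^2\|\Psi_{j,s}\|^2\lesssim1 .$$
All products of some fixed length therefore have norm at most $1/2$, which gives Assumption 2.2. In case (a), a fixed constant input verifies Assumption 2.1. ∎

### A.2 Proof of Lemma 3.1

The Riccati update is a rational function of $(\Sigma_t,\mathsf A_t,\mathsf C_t,\Sigma_w,\Sigma_v)$. Its real arguments lie in a compact set on which $S_t\succeq cI$. It is therefore holomorphic, with bounded first and second derivatives, on a fixed complex neighborhood of that set. Its derivative in $\Sigma_t$ at a real argument is $E\mapsto F_tEF_t^\top$.

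Replacing $\theta$ by $z$ changes the last four arguments by $O(r)$, uniformly in the input, by Definition 2.1. While $E_t=\Sigma_t(z)-\Sigma_t(\theta)$ remains small, it satisfies
$$E_{t+1}=F_tE_tF_t^\top+O(r+\|E_t\|^2).$$
Assumption 2.2 then gives $\|E_{t+1}\|\le c_1(r+\max_{s\le t}\|E_s\|^2)$ for a constant $c_1$. For small enough $r$, induction yields $\|E_t\|\le2c_1r$ for all $t$.

The recursion is thus holomorphic, $K_t(z)$ and $S_t(z)$ are bounded, and $\|F_t(z)-F_t(\theta)\|\le cr$. Expanding the product around the real factors and decreasing $r$ gives
$$\|F_{t-1}(z)\cdots F_s(z)\|\le\kappa(\rho+c\kappa r)^{t-s}\le\kappa\varrho^{t-s}.$$
Since $\hat x_{t+1}=F_t\hat x_t+K_ty_t+(B-K_tD)u_t$, the Cauchy–Schwarz inequality yields
$$\|\hat x_t(z)\|\lesssim\sum_{s<t}\varrho^{t-1-s}(\|y_s\|+\|u_s\|)\lesssim\sqrt{Z_t}.$$
The bound on $f_z$ follows. Cauchy's estimate gives (3.1) when $\|\theta-\theta'\|_\infty\le r/2$. Otherwise, (3.1) follows from the bound on $f$. ∎

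### A.3 Proof of Lemma 3.2

Applying $F_t\Sigma_t\mathsf C_t^\top=K_t\Sigma_v$ to both filters gives
$$\Sigma_{t+1}-\Sigma_{t+1}'=F_t(\Sigma_t-\Sigma_t')F_t'^\top .$$
Thus $\|S_t-S_t'\|+\|K_t-K_t'\|\lesssim\rho^{2t}$. The means satisfy
$$\hat x_{t+1}-\hat x_{t+1}'=F_t(\hat x_t-\hat x_t')+(K_t-K_t')(y_t-\mu_t').$$
Unroll this recursion using Assumption 2.2, and bound the initial means by Lemma 3.1. ∎

### A.4 Proof of Proposition 3.1

Cover $\Theta$ by a fixed number of cubes of half-width $r/2$ with centers $z_i\in\Theta$. Assign each $\theta$ to one cube containing it, and put $n=\lceil4\log_2T\rceil$.

Let $\phi(\theta)$ have one block for each cube. The assigned block contains the monomials $((\theta-z_i)/r)^k$ for $k\in\{0,\dots,n-1\}^p$, and the other blocks vanish. Then $d_\phi\lesssim L^p$ and $\|\phi\|^2\le(4/3)^p$.

Let the columns of $X(h,u)$ be the corresponding Taylor coefficients of $f_z(h,u)$. By Lemma 3.1 and Cauchy's estimate, every Taylor coefficient in these scaled variables has norm at most $c\sqrt T\le T$. The omitted terms have total norm at most $Tp2^{p-n}\le1/T$. ∎

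### A.5 Gaussian Comparison

All predictive covariances have eigenvalues in a fixed compact subinterval of $(0,\infty)$.

**Lemma A.1.** Let $P,P'$ be Gaussian densities with means $\mu,\mu'$ and such covariances $S,S'$. Put $e=\|\mu-\mu'\|^2+\|S-S'\|_F^2$. There is a constant $b_0>0$ such that
$$
-\log\int\sqrt{PP'}\asymp e,\qquad \log\int P^{1+b_0}(P')^{-b_0}\lesssim e,\qquad\int(\sqrt P-\sqrt{P'})^2\lesssim e .
$$

*Proof.* Let $S_b=(1-b)S+bS'$. Choose $b_0$ so that $S_b\succeq cI$ on $[0,1+b_0]$. Gaussian integration gives
$$
\log\int P^b(P')^{1-b}=\tfrac12b(b-1)(\mu-\mu')^\top S_b^{-1}(\mu-\mu')+\tfrac12G(b),
$$
where $G(b)=(1-b)\log\det S+b\log\det S'-\log\det S_b$. We have $G(0)=G(1)=0$ and
$$G''(b)=\|S_b^{-1/2}(S'-S)S_b^{-1/2}\|_F^2\asymp\|S-S'\|_F^2 .$$
Hence $G(b)/(b(b-1))\asymp\|S-S'\|_F^2$. Taking $b=1/2$ and $b=1+b_0$ proves the first two claims. The third follows from $1-x\le-\log x$. ∎

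## B Proof of Proposition 4.1

We drop $\theta$ from the notation. No constant depends on $\gamma$. A constant $c_n$ may also depend on the integer $n$. With $h^+=(h,u,y)$ and $a=\alpha(1-\varrho)$, define
$$
\bar\ell=\ell(y,u)+\alpha Z(h)-\gamma\alpha Z(h^+)\ \ge\ a\big(Z(h)+\|u\|^2+\|y\|^2\big)-c .
$$
The Bellman equation becomes
$$
H(h)+g=\min_u\mathbb E\big[\bar\ell+\gamma H(h^+)\big], \tag{B.1}
$$
with the minimum attained at $\pi(h)$.

**Step 1) A stabilizing policy.** From $h$, apply the first $n$ inputs provided by Assumption 2.1 for $x=\hat x(h)$. After doubling $\kappa$, these inputs work on a neighborhood of $x$. A countable cover therefore makes the choice measurable.

The mean state follows the noise-free trajectory, and the state covariance has norm at most $c_n$. Hence $\mathbb E(\|y_s\|^2+\|u_s\|^2)\le c\rho^{2s}Z(h)+c_n$ for $s<n$. This gives $\mathbb EZ_n\le cn\varrho^nZ(h)+c_n$. We can thus fix $n_0$ and $c_0$ such that
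$$
\mathbb EZ_{n_0}\le\tfrac12Z(h)+c_0,\qquad\alpha Z(h)+\mathbb E\sum_{s<n_0}\ell_s\le c_0(1+Z(h)). \tag{B.2}
$$
Repeating these blocks shows that $\lambda\lesssim1$ and
$$V(h)+\alpha Z(h)\le2c_0Z(h)+c/(1-\gamma).$$
In particular, $0\le g\le(1-\gamma)V(\emptyset)\lesssim1$.

**Step 2) Reduction to histories of bounded energy.** Since $H\ge0$ and $g\lesssim1$, equation (B.1) gives
$$Z(h)+\|\pi(h)\|^2\lesssim1+H(h). \tag{B.3}$$
Iterating (B.1) along the trajectory of $\pi$ from $h$ gives
$$
\sum_{s=0}^t\gamma^s\,\mathbb E\big(Z_s+\|u_s\|^2+\|y_s\|^2\big)\lesssim H(h)+t+1. \tag{B.4}
$$

Let $\Gamma=\sup_h(H(h)-4c_0Z(h))$. It is finite by Step 1, and $\Gamma\ge H(\emptyset)\ge0$. Apply the Bellman inequality along the block in (B.2). The energy terms in $\bar\ell$ telescope, so
$$
H(h)\le c_0(1+Z(h))+\mathbb EH(h_{n_0})\le\Gamma+3c_0Z(h)+c_0+4c_0^2 .
$$
Thus $H(h)-4c_0Z(h)\le\Gamma-1$ whenever $Z(h)$ exceeds a constant $z_0$. It follows that
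$$\Gamma\le\sup\{H(h):Z(h)\le z_0\}. \tag{B.5}$$

**Step 3) Coupling the observations.** Take $h$ with $Z(h)\le z_0$. Since $\inf H=0$, there is $h'$ with $H(h')\le1$. By (B.3), $Z(h')\lesssim1$.

We couple trajectories from $h$ and $h'$. Until they separate, both receive $u_t=\pi(h_t')$. Let $P_t,P_t'$ be their predictive densities and define
$$q_t(y)=\min\{P_t(y),P_t'(y)\}\,\mathbf 1\{\|y-\mu_t'\|\le t+1\}.$$
With probability $\int q_t$, draw a common observation from the normalization of $q_t$. Otherwise, draw the two observations from the normalizations of $P_t-q_t$ and $P_t'-q_t$, and set the separation time to $\zeta=t$. After separation, both trajectories use $\pi$.

The primed trajectory is optimal. The other follows an admissible randomized policy, since separation can be decided by accepting its observed $y_t$ with probability $q_t(y_t)/P_t(y_t)$.

Before separation, Lemma 3.2 gives $\|\mu_t-\mu_t'\|+\|S_t-S_t'\|\lesssim\rho^t$. Lemma A.1 and the Gaussian tail bound then give $1-\int q_t\lesssim\rho^t$. Both densities are bounded below on the unit ball around $\mu_t'$, so $\int q_t$ is also bounded below by a positive constant. The conditional separation probability is therefore at most a deterministic $\epsilon_t$ with $\sup_t\epsilon_t<1$ and $\epsilon_t\lesssim\rho^t$. Consequently,
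$$\mathbb P(\zeta=\infty)\ge p_0:=\prod_t(1-\epsilon_t)>0 .$$

The two costs agree before time $\zeta$, and $\ell'_\zeta\ge0$. Moreover,
$$V(h_{\zeta+1})-V(h'_{\zeta+1})\le\Gamma+4c_0Z_{\zeta+1}+\alpha Z'_{\zeta+1},$$
and $Z_t\le Z_t'+z_0$ for $t\le\zeta$. Therefore
$$
V(h)-V(h')\le(1-p_0)\Gamma+c\sum_t\gamma^t\,\mathbb E\Big[\mathbf 1_{\{\zeta=t\}}\big(1+Z_t'+\|u_t\|^2+\|y_t\|^2+\|y_t'\|^2\big)\Big].
$$
Given the past and $\zeta\ge t$, both observations are Gaussian. By conditional Cauchy–Schwarz and Lemma 3.1, the term with index $t$ is at most
$$c\sqrt{\epsilon_t}\,\gamma^t\,\mathbb E(1+Z_t'+\|\pi(h'_t)\|^2)\lesssim\sqrt{\epsilon_t}\,(t+1),$$
where we used (B.4). These terms have a bounded sum, so $H(h)\le(1-p_0)\Gamma+c$. By (B.5), $\Gamma\le c/p_0$. Together with (B.3), this proves part (b).

**Step 4) Changing one observation.** We claim that, for every integer $n\ge1$,
$$
H(h,u,y)\le H(h,u,y')+\frac cnZ(h,u,y')+c_n\big(1+\|y-y'\|^2\big). \tag{B.6}
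$$
Put $h_0=(h,u,y)$, $h_0'=(h,u,y')$ and $\delta=\|y-y'\|$. Run $\pi$ from $h_0'$. Drive the trajectory from $h_0$ with the same inputs and the same innovations $y_s-\mu_s$. The filters have identical covariances and innovations are observable, so this defines an admissible policy from $h_0$.

The initial filter means differ by $O(\delta)$, and their difference is multiplied by $\mathsf A_s$ at each step. Thus $\|y_s-y_s'\|\le c_n\delta$ for $s\le n$. For these $s$,
$$
\ell_s\le(1+1/n)\ell_s'+c_n\delta^2,\qquad Z_s\le(1+1/n)Z_s'+c_n\delta^2. \tag{B.7}
$$
By (B.4) and part (b),
$$\sum_{s=0}^n\gamma^s\,\mathbb E(Z_s'+\ell_s')\lesssim Z_0'+n .$$
There is therefore a deterministic $k\le n$ with $\gamma^k\mathbb EZ_k'\lesssim1+Z_0'/n$. Switch both trajectories to $\pi$ at time $k$. Part (b) gives $V(h_k)-V(h_k')\lesssim1+Z_k+Z_k'$, so
$$
V(h_0)-V(h_0')\le\frac1n\sum_{s<k}\gamma^s\mathbb E\ell_s'+c\gamma^k\mathbb E(1+Z_k')+c_n\delta^2\le\frac cnZ_0'+c_n(1+\delta^2).
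$$
Adding $\alpha(Z_0-Z_0')$ and using (B.7) proves (B.6).

**Step 5) Proof of part (c).** Let $u=\pi(h)$, and let $Y$ have the predictive law. Part (b) and Lemma 3.1 give $\mathbb EZ(h,u,Y)+\mathbb EH(h,u,Y)\lesssim1+Z(h)$. Hence (B.1) yields
$$\mathbb EH(h,u,Y)\le H(h)-aZ(h)+c+c(1-\gamma)Z(h).$$
Average (B.6) over $y'=Y$. For a sufficiently large fixed $n$ and $\gamma_0$ sufficiently close to one, we obtain
$$H(h,u,y)\le H(h)-\tfrac a2Z(h)+c\big(1+\|y-\mu(h,u)\|^2\big).$$
Since $H\lesssim1+Z$, this proves (c).

**Step 6) Proof of part (a).** Take any policy with average cost $\lambda'\le\lambda+1$. For every $t$,
$$W\le\mathbb E\big[V(h_t)+\alpha Z_t\big]\le\sum_{s\ge0}\gamma^s\mathbb E\ell_{t+s}+\alpha\mathbb EZ_t .$$
Average over $t<n$ and let $n\to\infty$. The first term contributes at most $\lambda'/(1-\gamma)$. The second contributes at most $c(1+\lambda')$, because $\|y\|^2+\|u\|^2\lesssim1+\ell(y,u)$. Thus $g\le\lambda'+c(1-\gamma)$. Taking the infimum over policies proves (a). ∎

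## C Proofs of the Upper Bounds

### C.1 Proof of Proposition 5.1

Write
$$e_t(\theta)=\|f_\theta(h_t,u_t)-f_{\theta^\star}(h_t,u_t)\|^2,\qquad E_t(\theta)=\sum_{s=t_1}^{t-1}e_s(\theta).$$
Let $\bar\theta\in\mathcal N$ represent the cell containing $\theta^\star$. Every input equals $\pi_\theta(h_t)$ for some $\theta\in\Theta$, so $\|u_t\|^2\lesssim1+Z_t$ always.

**Step 1) Concentration.** By Gaussian tail bounds, with probability at least $1-1/(3T)$,
$$\|y_t-\mu_{\theta^\star}(h_t,u_t)\|^2\lesssim L,\qquad\|x_t-\hat x_{\theta^\star}(h_t)\|^2\lesssim L \tag{C.1}$$
throughout the run.

For $\theta\in\mathcal N$, put $\Delta_t=\Lambda_t(\theta)-\Lambda_t(\theta^\star)$. By Lemma A.1, for a large enough constant $c$, both
$$\exp\big(-\Delta_t/2+E_t(\theta)/c\big)\qquad\text{and}\qquad\exp\big(b_0\Delta_t-cE_t(\theta)\big)$$
are nonnegative supermartingales, taken equal to one up to the stopping time $t_1$. Apply Ville's maximal inequality and use $\log|\mathcal N|\lesssim L$. With probability at least $1-1/(3T)$,
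$$E_t(\theta)/c-cL\le\Lambda_t(\theta)-\Lambda_t(\theta^\star)\le cE_t(\theta)+cL$$
for all $\theta\in\mathcal N$ and $t_1\le t\le T$.

We work on these two events. Whenever $E_t(\bar\theta)\le1$, the minimum of $\Lambda_t$ over $\mathcal N$ is within $cL$ of $\Lambda_t(\theta^\star)$. In that case,
$$
E_t(\theta)/c_2-c_2L\le\mathrm{gap}_t(\theta)\le c_2\big(E_t(\theta)+L\big)\qquad\text{for all }\theta\in\mathcal N. \tag{C.2}
$$
The constant $c_2$ does not depend on the tuning constants. Set $\beta_1=2c_2$, so that $\bar\theta$ is then eligible in line 2.

**Step 2) Recovery.** Lemma 3.1 and (C.1) give, at every step,
$$Z_{t+1}\lesssim Z_t+L. \tag{C.3}$$
Choose $j^\star$ with $\|\theta^{j^\star}-\theta^\star\|\le\eta$. By (3.1) and (C.1), this model has squared prediction error at most $cL+c\eta^2(1+Z_t)$. For a sufficiently small constant $\eta$, Proposition 4.1(b,c) shows that its policy satisfies
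$$H_{\theta^{j^\star}}(h_{t+1})\le(1-\nu/2)H_{\theta^{j^\star}}(h_t)+cL .$$
A block of this policy therefore gives $Z_{t+N}\le c(1-\nu/2)^NZ_t+cL$. Fix $N$ and $\beta_0\ge1$ so that this is at most $Z_t/2$ whenever $Z_t>\beta_0L$.

The index $j$ never passes $j^\star$, so fewer than $J$ blocks fail during the entire run. By (C.3), the energy grows by at most a constant factor within any block. Thus a recovery that begins at energy $Z$ has energy at most $c2^{-i/N}Z$ after $i$ steps. It lasts $O(1+\log Z)$ steps. Since $\ell_t\lesssim1+Z_{t+1}$, its total cost is $O(Z)$.

**Step 3) Stability.** Fix any constant $\beta_2>\beta_1$. We show by induction that $Z_t\le c_3L\le T$ for $t_1\le t\le T$, where $c_3$ may depend on $\beta_2$.

Suppose that $Z_s\le T$ for $t_1\le s\le t$. Then (3.1) gives $E_{t+1}(\bar\theta)\lesssim T^{-2}$, so (C.2) holds through time $t+1$. Each episode starts with energy at most $\beta_0L$. After every step of the episode except possibly its last, the selected model has gap at most $\beta_2L$. For each such step $s\le t$, (C.2) gives
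$$E_{s+1}(\hat\theta)\lesssim L. \tag{C.4}$$
Together with (C.1), this implies $\|y_s-\mu_{\hat\theta}(h_s,u_s)\|^2\lesssim L$.

Proposition 4.1(b,c) now keeps the energy $O(L)$ through these steps. Equation (C.3) handles the last step, and Step 2 handles the following recovery. None of these constants depends on $t$ or on the episode. Hence $Z_{t+1}\le c_3L\le T$, which closes the induction. Applying Step 2 to the initial recovery completes the asserted energy bound.

**Step 4) Counting episodes.** By Step 3, Proposition 3.1 applies for $t_1\le s<T$. Put
$$G_t=I+\sum_{s=t_1}^{t-1}X(h_s,u_s)^\top X(h_s,u_s),\qquad v=\phi(\hat\theta)-\phi(\theta^\star).$$
The quantities $\|X(h_s,u_s)v\|$ and $\sqrt{e_s(\hat\theta)}$ differ by at most $2/T$. Therefore
$$\tfrac12E_t(\hat\theta)-1\le v^\top G_tv\le2E_t(\hat\theta)+c,$$
with $c$ independent of $\beta_2$.

By (C.2), an episode starts with $E_t(\hat\theta)\le c_2(\beta_1+c_2)L$. A completed episode ends with $E_t(\hat\theta)\ge(\beta_2/c_2-1)L$. Fix $\beta_2$ large enough that $v\ne0$ and $v^\top G_tv$ at least doubles during each completed episode. Since $G_t$ increases in the semidefinite order, its determinant then at least doubles too.

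Finally, $\det G_T\le(\operatorname{tr}G_T/d_\phi)^{d_\phi}\le(1+T^3)^{d_\phi}$. The number of episodes thus satisfies
$$N_{\rm ep}\lesssim d_\phi L\lesssim L^{p+1}. \tag{C.5}$$

**Step 5) Summing the regret.** By Steps 2 and 3, all recoveries together cost $O(Z_0+N_{\rm ep}L)$.

At a step of an episode with model $\hat\theta$, put
$$\tilde V=V_{\hat\theta}-W_{\hat\theta},\qquad \psi_t(y)=\ell(y,u_t)+\gamma\tilde V(h_t,u_t,y).$$
Proposition 4.1(b) gives $|\tilde V|\lesssim1+Z$ and $|\psi_t(y)|\lesssim1+Z_t+\|y\|^2$. The Bellman equation reads $\tilde V(h_t)+g(\hat\theta)=\int\psi_tP_{\hat\theta,t}$. Hence
$$
\ell_t=g(\hat\theta)+\big[\tilde V(h_t)-\gamma\tilde V(h_{t+1})\big]+\int\psi_t\,(P_{\theta^\star,t}-P_{\hat\theta,t})+\Big[\psi_t(y_t)-\int\psi_tP_{\theta^\star,t}\Big].
$$
We bound the four terms, summed over episode steps up to any time.

*Optimism.* The model $\bar\theta$ is always eligible. Proposition 4.1(a) therefore gives
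$$g(\hat\theta)\le g(\bar\theta)\le g(\theta^\star)+1/T\le\lambda(\theta^\star)+c/T .$$

*Switching.* The second term telescopes within each episode, up to an error $O(L/T)$ per step. Its sum is $O(N_{\rm ep}L+L)$.

*Model error.* Under both predictive laws, $\psi_t$ has second moment $O(L^2)$. Cauchy–Schwarz and Lemma A.1 bound the third term by $cL\sqrt{e_t(\hat\theta)}$. The sum of $e_t(\hat\theta)$ over one episode is $O(L)$, by (C.4) and by (3.1) for the last step. The total contribution is at most
$$cL\sqrt{TN_{\rm ep}L}\lesssim\sqrt T\,L^{p/2+2}.$$

*Noise.* Set the last term to zero unless $t$ belongs to an episode and $Z_t\le c_3L$. This is a predictable condition, and it changes no episode term on our events. The resulting martingale differences have conditional sub-exponential norm $O(L)$. By Bernstein's inequality and a union bound, all their partial sums are at most $cL\sqrt{TL}$ with probability at least $1-1/(3T)$.

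Adding these bounds and using (C.5) and $\lambda(\theta^\star)\ge0$ completes the proof. ∎

### C.2 Finalizing the Proofs of Theorem 2.1 and Corollary 2.1

Theorem 2.1 follows from Proposition 5.1 with $Z_0=0$, using $\|\hat x_t\|^2\lesssim Z_t$ and $\|u_t\|^2+\|y_t\|^2\le Z_{t+1}$.

For Corollary 2.1, run the algorithm with successive horizons $2^i$, starting from a sufficiently large $i$. Each run begins from the history left by the previous one. The failure probabilities are summable, so almost surely only finitely many runs fail. The initial energies then satisfy $Z^{(i+1)}\le ci+Z^{(i)}/2$ for all large $i$. Hence $Z^{(i)}\lesssim i$ eventually. Summing the bounds of Proposition 5.1, including the last partial run, proves the claim. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Lemma 6.1

Suppose $\theta_l$ is entry $(i,j)$ of $M_k$. Ignoring the common factors $\omega$, the sequence
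$$\textbf{load},\quad\textbf{shift}^{\,j-1},\quad\textbf{mul}_k,\quad\textbf{shift}^{\,n+1-i},\quad\textbf{plus}\text{ or }\textbf{minus}$$
maps $(b,b')$ to $(2\theta_lb-b'\pm a,\ b)$. Starting from $b=b'=0$, repeat this sequence $q$ times and then apply **next**. The recurrence $U_{j+1}(x)=2xU_j(x)-U_{j-1}(x)$ shows that $a$ is multiplied by $\chi_{\sigma^l}(\theta_l)$, where $\sigma^l$ lists the signs in reverse order.

Concatenate these words for $l=1,\dots,d$. The result has length $\tau\asymp q$. Let $s_\star$ be the value of $s$ after this word, starting from $s=0$. It does not depend on the signs. This proves (a).

The digits of $s$ in base $1/\omega$ are the codes used since the last **read**, in reverse order, followed by zeros. All codes are positive and at most $1/(2\omega)-1$. In particular, $s_\star\in[0,1]$. At an invalid **read**, the expansions of $s$ and $s_\star$ first differ at some position $i\le\tau+1$. Later digits can cancel at most $\omega^i/2$. Thus $|s-s_\star|\ge\omega^{\tau+1}/2$. Since $|a|\le\varepsilon$, this proves (b).

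For (c), recall that $\chi_\sigma(\cos\vartheta)=\sum_j\sigma_j\sin(j\vartheta)/\sin\vartheta$. On the given interval, $\sin^2\vartheta\ge1/2$. Orthogonality gives
$$
\mathbb E\chi_\sigma(\cos\vartheta)^2\le\frac4\pi\int_0^\pi\Big(\sum_{j=1}^q\sigma_j\sin j\vartheta\Big)^2d\vartheta=2q .
$$
Choosing $\sigma_j$ to be the sign of $\sin j\vartheta$ gives
$$
\chi_\sigma(\cos\vartheta)\ge\sum_{j=1}^q\sin^2j\vartheta\ge\frac q2-\frac1{2\sin\vartheta}\ge\frac q4 .\qquad ∎
$$

### D.2 Proof of Theorem 2.2

**Step 1) Choosing the scale.** Take $q=\lfloor c\log T\rfloor$, with $c$ small enough that
$$\delta:=\omega^{\tau+2}/2\ge T^{-1/20}.$$
Use the value $s_\star$ from Lemma 6.1. Choose $\varepsilon$ so that $\xi:=\varepsilon\omega^{\tau+1}$ satisfies
$$\xi^2(2q)^d\,\frac T{\tau+1}=\frac1{100}. \tag{D.1}$$
Then $\varepsilon\le\sqrt{\tau+1}\,T^{-9/20}\le T^{-2/5}$ for large $T$. Define
$$
\mathcal R:=\frac{T\xi(q/4)^d}{2(\tau+1)}=\frac1{20}\sqrt{\frac T{\tau+1}}\Big(\frac q{32}\Big)^{d/2}\asymp\sqrt T(\log T)^{(p-3)/2}.
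$$
Since $p\ge4$, we have $\mathcal R/\sqrt T\to\infty$.

The *null system* has the same $s_\star$, with $\varepsilon$ and all $\theta_l$ replaced by zero. The *alternatives* use the chosen $\varepsilon$ and $\theta_l=\cos\vartheta_l$. We draw the $\vartheta_l$ independently and uniformly from $[\pi/4,3\pi/4]$.

**Step 2) Costs.** In each of these systems,
$$
\sum_{t<T}\ell_t=4T+\sum_{t<T}\big(o_{t,1}^2-2o_{t,1}+o_{t,2}^2\big)+\mathcal M_T, \tag{D.2}
$$
where $\mathcal M_T$ is a sum of martingale differences with total variance $O(T)$. Thus $|\mathcal M_T|\le\mathcal R/4$ with probability $1-o(1)$, uniformly over systems and controllers.

The null system has $\lambda\le4$, since a policy can avoid **read**. In an alternative, a policy can repeat the valid program with the best signs, followed by **read**. Lemma 6.1 then gives $\xi(q/4)^d\le o_1\le1$ once every $\tau+1$ steps, and $o_2=0$ always. Since $2o_1-o_1^2\ge o_1$, every alternative satisfies
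$$T\lambda\le4T-2\mathcal R. \tag{D.3}$$

**Step 3) Limiting invalid reads.** Fix a controller. Its last input affects neither the observations nor the cost, so we ignore that input. If $\mathrm{Reg}_T\ge\mathcal R$ with probability at least $1/4$ under the null, we are done.

Otherwise, (D.2) and Lemma 6.1(b) show that, with null probability at least $3/4-o(1)$, there are at most $2\mathcal R/\delta^2\le T^{7/10}$ invalid reads. Modify the controller so that it plays **shift** forever as soon as it would exceed $T^{7/10}$ invalid reads. This is admissible because validity depends only on the inputs.

For an input sequence, let $I(\theta)=\sum_{t<T}o_{t,1}^2$ be computed in the alternative $\theta$. There are at most $T/(\tau+1)$ valid reads. By Lemma 6.1, independence of the $\vartheta_l$, and (D.1), every fixed input sequence of the modified controller satisfies
$$\mathbb E_\vartheta I(\theta)\le\frac1{100}+\varepsilon^2T^{7/10}\le\frac1{50}. \tag{D.4}$$

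**Step 4) Change of measure.** Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of the modified experiment, including the controller's randomness. Given the inputs, only the mean of the first output differs between them. Hence
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)=\tfrac12\mathbb E_0I(\theta).$$
By (D.4) and the inequalities of Pinsker and Jensen, their average total variation distance is at most $\sqrt{1/200}<0.08$.

Let $\mathcal A_\theta$ be the event that the modification is never triggered and $I(\theta)\le1$. Markov's inequality and (D.4) give $\mathbb E_\vartheta\mathbb P_0(\mathcal A_\theta)\ge0.73-o(1)$. Some alternative therefore has $\mathbb P_\theta(\mathcal A_\theta)\ge0.6$.

On $\mathcal A_\theta$, the modified and original controllers agree, and $\sum_to_{t,1}\le\sqrt T$. Equations (D.2) and (D.3) give
$$\mathrm{Reg}_T\ge2\mathcal R-2\sqrt T+\mathcal M_T\ge\mathcal R$$
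with probability at least $0.6-o(1)\ge1/4$. ∎

### D.3 Proof of Corollary 2.2

The class is compact and satisfies Proposition 2.1(a). Its number of free entries is $d_ud_x^2+O(d_x^2+d_ud_x)$, so Theorem 2.1 gives the upper bound. It contains the class of Section 6 with $p=(d_u-6)(d_x-6)^2+2$, so Theorem 2.2 gives the lower bound. ∎
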